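# Finite-Time Bounds for Tabular Double DQN with Averaged Targets and a Sharp Threshold for Periodic Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double DQN is a widely used reinforcement learning algorithm in which an online value function selects the next action and a lagged target copy evaluates it. Existing convergence results treat either target networks or double estimators, and to our knowledge it has been open whether their combination converges even for lookup tables. We show that the answer depends on how the target is updated. With a Polyak-averaged target, tabular Double DQN converges on every finite MDP for every discount factor $\gamma<1$, with mean square error $\mathcal O(1/n)$ under Markovian noise. With a periodically copied target, convergence for all MDPs, sampling distributions and periods holds if and only if $\gamma\le 1/2$. Our analysis treats the averaged target as a noiseless slower time-scale. The faster map is discontinuous and need not have a fixed point, but a change of variables reveals a one-sided two-time-scale contraction in the max-norm. We also prove almost sure convergence of the averaged version with $\epsilon$-greedy exploration and a replay buffer.

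## I. Introduction

Double DQN [1] modifies the deep Q-network (DQN) algorithm [2] to reduce the bias caused by optimizing over noisy estimates. It is a standard component of value-based Reinforcement Learning (RL) agents [3]. For lookup tables and cost minimization, it processes a transition from the state-action pair $Z_n$ to the state $S_n'$ as follows:

$$
\begin{aligned}
x_{n+1}(z)&=x_n(z)+\alpha_n I\{Z_n=z\}\big(c(z)+\gamma v_n(S_n')-x_n(z)\big),\\
v_n(j)&=y_n(j,\pi_n(j)),\qquad \pi_n(j)=\arg\min_a x_n(j,a).
\end{aligned}\tag{1}
$$

Here $x_n$ is the online table, $y_n$ is the target table, $c$ is the cost and $\gamma$ is the discount factor. The original algorithm overwrites the target with the online table periodically. A common alternative [4] is Polyak averaging:

$$
y_{n+1}=y_n+\beta_n(x_n-y_n).\tag{2}
$$

Each ingredient of (1) is understood separately. If the target both selects and evaluates the action, as in DQN, the online table follows a Bellman update of the target, and the Bellman operator is a contraction [5], [6]. In Double Q-learning [7], two tables are trained symmetrically and their difference contracts. Neither argument applies to (1), since a disagreement between the tables can lead to an action being selected whose target value is poor. Avrachenkov et al. [8] point out that the usual convergence arguments do not cover Double DQN. Weissmann et al. [6], who analyze tabular Q-learning with periodic targets, leave the combination with double estimation for future study.

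We start from an idea of Chandak, Haque and Bambos [9]. They view a Polyak-averaged Q-table as the slower iterate of a two-time-scale Stochastic Approximation (SA) scheme, and observe that this iterate is *noiseless*. Smoothing the max-norm and using the Poisson equation, they obtain an $\mathcal O(1/n)$ bound. In their application the average does not feed back into the online table, and their theorem requires the faster map to be a contraction. In (1) that map is not even continuous.

We show that their structure is nevertheless present in different coordinates. Because (2) is noiseless, the Bellman residual of the target satisfies a pathwise convexity inequality. After a correction, this residual and the lag $y_n-x_n$ are bounded from above by a two-time-scale iteration which contracts in the max-norm.

The paper makes the following contributions.

1. For the averaged target, we bound all moments of the error at all times, for every finite MDP and every $\gamma<1$. The mean square error is $\mathcal O(1/n)$ for harmonic step sizes. The optimal policy need not be unique, and the ratio $\beta_n/\alpha_n$ need not be small.
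2. For the periodic target, we prove convergence when $\gamma\le1/2$. For every $\gamma>1/2$ we construct an MDP on which, with probability arbitrarily close to one, the greedy policy is suboptimal at every step.
3. We prove that the averaged version converges almost surely when it is trained from a replay buffer filled by any persistently exploring policy.

### A. Related Work

Double Q-learning was shown to converge in [7]. Finite-time bounds were given in [10], and its asymptotic mean square error was studied in [11]. These results concern two tables that bootstrap from each other. As emphasized in [12], Double DQN trains only one table and is a different algorithm. Ren et al. [13] find suboptimal fixed points for double estimators in a model with persistent approximation error. Our counterexample has no approximation error and survives vanishing step sizes.

Target networks without double estimation have been analyzed for tables in [5], [6] and for linear function approximation in [14], [15]. DQN can diverge with function approximation [16]. The failure shown here occurs with exact tables and is caused by the action selection in (1).

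Besides [9], our proofs borrow several techniques. Subtracting filtered noise and comparing the remainder with a monotone recursion goes back to [17] (see also [18]). The Poisson equation method is classical [19]. A one-sided bound on the Bellman residual was used for optimistic policy iteration in [20]. Errors that circulate around a ring appear in the counterexamples to asynchronous policy iteration in [21]. The corrected residual in Definition 1 and the construction in Appendix II are, to our knowledge, new.

### B. Notation

Throughout, $\|\cdot\|$ is the max-norm or the matrix norm it induces. For a scalar random variable $r$, we write $\|r\|_p=(\mathbb E|r|^p)^{1/p}$ and $r^+=\max(r,0)$. Inequalities between vectors hold entrywise. For a table $q$, let $\underline q(j)=\min_a q(j,a)$ and $\overline q(j)=\max_a q(j,a)$.

## II. Problem Formulation and Main Result

Consider a finite MDP with state space $\mathcal S$ and set of state-action pairs $\mathcal Z$, where $|\mathcal Z|\ge2$. It has costs $c\in[0,1]^{\mathcal Z}$, transition matrix $P=(P(j|z))$ and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. The Bellman operator $Tq=c+\gamma P\underline q$ has a unique fixed point $Q^*\in[0,H]^{\mathcal Z}$. Each entry of $T$ is concave, and

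$$
Tq-Tq'\le\gamma P\,\overline{(q-q')}.\tag{3}
$$

Ties in (1) are broken by a fixed rule. We take a deterministic $x_0=y_0\in[0,H]^{\mathcal Z}$ and deterministic step sizes in $(0,1]$. Both tables then stay in $[0,H]^{\mathcal Z}$. Our first assumption concerns the data.

**Assumption 1.** The transitions $O_n=(Z_n,S_n')$ form an irreducible Markov chain on $\{(z,j):P(j|z)>0\}$, with stationary distribution $\nu(z,j)=d(z)P(j|z)$.

This covers independent sampling. It also covers a single trajectory of a fixed policy which tries every action and induces an irreducible chain. Let $D=\operatorname{diag}(d)$, with smallest and largest diagonal entries $d_{\min}>0$ and $d_{\max}$. If $\Gamma$ is the transition matrix of $\{O_n\}$, define

$$
\mathfrak t=\|(I-\Gamma+\mathbf 1\nu^{T})^{-1}\|.
$$

Then $1\le\mathfrak t<\infty$, and $\mathfrak t=1$ for independent samples.

The second assumption concerns the step sizes. Define

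$$
\eta_n=\frac{\beta_n}{\alpha_n},\qquad \theta=\frac{1-\gamma}{8},\qquad \kappa_n=\theta\min\{d_{\min}\alpha_n,\beta_n\}.
$$

**Assumption 2.** The sequences $\alpha_n$ and $\eta_n$ are non-increasing and at most $1$, and $\beta_{n+1}\ge(1-\kappa_n)\beta_n$ for all $n$.

Since $\beta_n=\eta_n\alpha_n$, this also gives $\alpha_{n+1}\ge(1-\kappa_n)\alpha_n$ and $\eta_{n+1}\ge(1-\kappa_n)\eta_n$.

**Theorem 1.** *Let $(x_n,y_n)$ be generated by (1) and (2) under Assumptions 1 and 2, and let $\mathcal E_n=\|x_n-Q^*\|+\|y_n-Q^*\|$. There is an absolute constant $C$ such that, for all $n\ge0$ and $p\ge 8H\log|\mathcal Z|$,*

$$
\|\mathcal E_n\|_p\le CH^3\Big(e^{-\sum_{k<n}\kappa_k}+\frac{\mathfrak t\sqrt{p\,\alpha_n}}{d_{\min}}\Big).
$$

*In particular, for an absolute constant $C'$,*

$$
\mathbb E[\mathcal E_n^2]\le C'\Big(H^6e^{-2\sum_{k<n}\kappa_k}+\frac{H^7\mathfrak t^2\log|\mathcal Z|}{d_{\min}^2}\,\alpha_n\Big).
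$$

The proof is outlined in Section IV and completed in Appendix I.

### A. Rate and Step Size Choice

Take $\alpha_n=\alpha/(n+h)$ and $\beta_n=\beta/(n+h)$, with $h\ge\alpha\ge\beta$ and $\min\{d_{\min}\alpha,\beta\}\ge 8H$. Then $\kappa_n\ge1/(n+h)$, so Assumption 2 holds and $e^{-\sum_{k<n}\kappa_k}\le h/(n+h)$. Hence

$$
\mathbb E[\mathcal E_n^2]=\mathcal O(1/n),
$$

which is the usual parametric rate. Moreover $\sum_n\mathbb E[\mathcal E_n^p]<\infty$ for large $p$, so both tables converge to $Q^*$ almost surely.

Constant step sizes $\beta\le\alpha\le1$ also satisfy Assumption 2. The mean square error then decays geometrically to a level $\mathcal O(\alpha)$. We do not claim that the powers of $H$ and $d_{\min}$ are optimal.

## III. An Important Variant: Periodic Targets

We now replace (2) by periodic copying. Fix $\tau>0$ and let

$$
t_n=\sum_{l<n}\alpha_l,\qquad n_k=\min\{n:t_n\ge k\tau\},\qquad y_n=x_{n_k}\ \text{ for } n_k\le n<n_{k+1}.\tag{4}
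$$

For a constant step size $\alpha$ and $\tau=K\alpha$, this copies the table every $K$ steps, as in [1]. For decreasing step sizes, it keeps the amount of learning between copies fixed.

**Theorem 2.** *Let $(x_n,y_n)$ be generated by (1) and (4), with independent transitions of law $d(z)P(j|z)$, where $d>0$, and with $\sum_n\alpha_n=\infty$.*

*(a) If $\sum_n\alpha_n^2<\infty$ and $\gamma(2-e^{-\tau d_{\max}})<1$, then $x_n$ and $y_n$ converge to $Q^*$ almost surely. The second condition always holds when $\gamma\le1/2$.*

*(b) For every $\gamma\in(1/2,1)$ there are an MDP with at most two actions per state, an initial table and a number $\tau_0$ with the following property. Let $\mathcal B_n$ be the event that $\|y_n-Q^*\|\ge1$ and the policy $\pi_n$ is not optimal. For every $\tau\ge\tau_0$ there are a distribution $d$ and a constant $C_1$, neither depending on the step sizes, such that*

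$$
\mathbb P(\mathcal B_n\text{ for all }n\ge0)\ge1-C_1\sum_n\alpha_n^2 .
$$

*For a constant step size $\alpha$ and any $\bar n\ge 1$,*

$$
\mathbb P(\mathcal B_n\text{ for all }n\le\bar n)\ge1-C_1\bar n\,e^{-1/(C_1\alpha)}.
$$

The two target rules can be compared on the same data. Take the instance in part (b) and the harmonic step sizes of Section II-A, with $h$ large. The averaged version converges at rate $\mathcal O(1/n)$, while the periodic version never finds an optimal policy, with probability as close to one as desired. Tabular DQN converges on this instance too, because its bootstrap error is at most $\|y_n-Q^*\|$.

The counterexample uses an action that has a true excess cost $g$ and whose value was overestimated by $1$ at the last copy. Suppose that the online table has since corrected this error, but now overestimates the optimal action by more than $g$. The online table selects the costly action, and the target reports an excess of $g+1$. An error slightly above $g$ has thus been amplified to $g+1$. For $g$ near $1$, the gain after discounting is nearly $2\gamma$. Appendix II arranges such amplifiers in a ring, so that each period creates the stale errors used in the next.

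## IV. Proof Outline for Theorem 1

We first explain why the results of [9] cannot be applied directly. Consider a state with two actions. Action $a$ costs $0$ and returns to that state. Action $b$ costs $\gamma/2$ and leads to an absorbing state of value $0$.

Freeze the target at $y(a)=1$ and $y(b)=0$. An equilibrium of the online table must have $x(b)=\gamma/2$. If it selects $a$ then $x(a)=\gamma$, and if it selects $b$ then $x(a)=0$. Both cases contradict greedy selection, so there is no equilibrium. For $y(a)=0$ and $y(b)=1$ there are two. We therefore cannot track a fixed point $x^*(y)$.

### A. Lipschitz Bounds on the Update

Let $u_n=y_n-x_n$ be the lag. For $v\in\mathbb R^{\mathcal S}$ and a transition $o=(z',j)$, define

$$
F(v,x;o)(z)=I\{z'=z\}\big(c(z)+\gamma v(j)-x(z)\big).
$$

Then (1) reads $x_{n+1}=x_n+\alpha_nF(v_n,x_n;O_n)$.

For use in Section V, the next two lemmas allow arbitrary positive diagonal matrices $D_n$. For Theorem 1 we take $D_n=D$. Define the noise terms

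$$
N_n(v)=F(v,x_n;O_n)-D_n(c+\gamma Pv-x_n),\qquad \xi_n=N_n(\underline y_n),\qquad \xi_n'=N_n(\underline x_n+\overline u_n).
$$

**Lemma 1.** *On every sample path, $\underline y_n\le v_n\le\underline x_n+\overline u_n$. Consequently,*

$$
x_{n+1}-x_n\ge\alpha_n\big[D_n(Ty_n-x_n)+\xi_n\big],\tag{5}
$$

$$
x_{n+1}-x_n\le\alpha_n\big[D_n(Tx_n+\gamma P\overline u_n-x_n)+\xi_n'\big].\tag{6}
$$

Unlike $v_n$, both bounds are Lipschitz in $(x_n,y_n)$. This will allow us to use the Poisson equation.

### B. The Corrected Bellman Residual

Bounding the lag in (6) by the errors of the two tables gives a factor $2\gamma$, and Theorem 2 shows that this loss is real for periodic targets. For averaged targets, the following quantity removes it.

**Definition 1.** The *corrected residual* is

$$
w_n=y_n-Ty_n-\eta_nD_n^{-1}u_n .
$$

We also write $e_n=Q^*-x_n$, $f_n=Q^*-y_n$ and $X_n=x_n-Q^*$. The two signs of the online error have separate names because they are bounded separately.

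**Lemma 2.** *Under (1) and (2), the following hold on every sample path:*

$$
u_{n+1}\le(I-\alpha_nD_n)u_n+\alpha_nD_nw_n-\alpha_n\xi_n,\tag{7}
$$

$$
w_{n+1}\le(1-\beta_n)w_n+\beta_n\big(\gamma P\overline u_n+D_n^{-1}\xi_n'\big)+\big(\eta_nD_n^{-1}-\eta_{n+1}D_{n+1}^{-1}\big)u_{n+1},\tag{8}
$$

$$
e_{n+1}\le(I-\alpha_nD_n)e_n+\alpha_nD_n\gamma P\overline f_n-\alpha_n\xi_n,\qquad f_{n+1}=(1-\beta_n)f_n+\beta_ne_n,\tag{9}
$$

$$
X_{n+1}\le(I-\alpha_nD_n)X_n+\alpha_nD_n\gamma P(\overline X_n+\overline u_n)+\alpha_n\xi_n'.\tag{10}
$$

Inequalities (7) and (8) are the main step. They form a closed system in which the faster variable $u$ follows $w$, and the slower variable $w$ follows $\gamma P\overline u$. The gain around this loop is $\gamma$, whatever the ratio of the step sizes. The last term of (8) vanishes when $\eta_n$ and $D_n$ are constant.

### C. Proof Sketch

For the rest of this section, we work in the setting of Theorem 1. Fix a pair $z$. Let $\mu_n$ be either of the sequences $\alpha_nd(z)$ and $\beta_n$, and let $\chi_n$ be any of the sequences $0$, $-\xi_n(z)$ and $\xi_n'(z)$. The Poisson equation gives a bound on the filtered noise.

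**Lemma 3.** *Let $U_0=0$ and $U_{n+1}=(1-\mu_n)U_n+\mu_n\chi_n$. Then $\|U_n\|_p\le C_0H\mathfrak t\sqrt{p\,\alpha_n}$ for an absolute constant $C_0$.*

Fix a horizon $\bar n$. For a scalar process $r$ and a table-valued process $q$, define

$$
\varepsilon_n=H\prod_{k<n}(1-\kappa_k)+\frac{C_0H\mathfrak t\sqrt{p\,\alpha_n}}{d_{\min}},\qquad [r]=\max_{n\le\bar n}\frac{\|r_n^+\|_p}{\varepsilon_n},\qquad [q]=\max_z\,[q(z)].
$$

The large exponent $p$ smooths the max-norm, and so plays the role of the Moreau envelope in [9]. The next lemma turns each line of Lemma 2 into an inequality between numbers.

**Lemma 4.** *Suppose that $r_0\le H$ and that, for $n<\bar n$,*

$$
r_{n+1}\le(1-\mu_n)r_n+\mu_n\big(I_n+\chi_n/d(z)\big),\qquad \|I_n^+\|_p\le L\varepsilon_n .
$$

*Then $[r]\le2+L/(1-\theta)$.*

Solving these inequalities, first for the lag and then for the errors, gives bounds that do not depend on $\bar n$.

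**Lemma 5.** *We have $[u],[e],[f]\le8H$ and $[X]\le14H^2$.*

Theorem 1 follows by adding the bounds on positive and negative parts.

## V. Application to Online Learning with Experience Replay

In practice, Double DQN chooses its own actions and trains on stored transitions. Consider the following scheme. At step $n$ the agent takes one action, which may depend on the whole history, and adds the resulting transition to a buffer. It then draws $O_n$ uniformly from the $n+1$ stored transitions and applies (1) and (2). Let $d_n(z)$ be the fraction of stored transitions that start at $z$.

**Assumption 3.** Almost surely, $\liminf_n d_n(z)>0$ for every $z$.

This holds for $\epsilon$-greedy exploration with fixed $\epsilon>0$ on a communicating MDP. Indeed, given any history, each pair is then tried within $|\mathcal S|$ steps with probability bounded away from zero.

**Theorem 3.** *Suppose that Assumption 3 holds. Let $\alpha_n=\alpha/(n+h)^{\mathfrak a}$ and $\beta_n=\beta/(n+h)^{\mathfrak b}$ lie in $(0,1]$, with $\mathfrak a\in(1/2,1)$ and $\mathfrak b\in(1/2,1]$. Then, almost surely, $x_n$ and $y_n$ converge to $Q^*$ and $\pi_n$ is optimal for all large $n$.*

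The step sizes here require no knowledge of the MDP, and either one may decay faster. The proof is in Appendix III.

## VI. Conclusion

We determined when tabular Double DQN is guaranteed to converge under each of the two standard target rules. With Polyak averaging it converges for every discount factor, at a mean square rate of $\mathcal O(1/n)$. With periodic copying, a guarantee over all MDPs, sampling distributions and periods holds exactly when $\gamma\le1/2$.

Our counterexample uses a designed initial table and very uneven sampling frequencies, so it does not show that failure is common in practice. It would be useful to find conditions on the sampling distribution that exclude failure. The optimal dependence on $H$ in Theorem 1, and a rate for Theorem 3, also remain open.

## Appendix I. Proof for Theorem 1

### A. Proof for Lemma 1

We have $v_n(j)\ge\underline y_n(j)$, because $v_n(j)$ is an entry of $y_n(j,\cdot)$. Since $\pi_n$ is greedy for $x_n$,

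$$
v_n(j)=\underline x_n(j)+u_n(j,\pi_n(j))\le\underline x_n(j)+\overline u_n(j).
$$

The map $F$ is non-decreasing in $v$. Substituting the two bounds in (1) gives (5) and (6). ∎

### B. Proof for Lemma 2

Let $b_n=y_n-Ty_n$. By (2),

$$
u_{n+1}=(1-\beta_n)u_n-(x_{n+1}-x_n).\tag{11}
$$

Since $Ty_n-x_n=u_n-b_n$, inequality (5) gives

$$
u_{n+1}\le u_n-\beta_nu_n+\alpha_nD_n(b_n-u_n)-\alpha_n\xi_n .
$$

This is (7), because $\alpha_nD_nw_n=\alpha_nD_nb_n-\beta_nu_n$.

Each entry of $q\mapsto q-Tq$ is convex, and $y_{n+1}$ is an exact convex combination of $y_n$ and $x_n$. Hence

$$
b_{n+1}\le(1-\beta_n)b_n+\beta_n(x_n-Tx_n).
$$

Multiply (6) by $\eta_nD_n^{-1}$ and use (11) to get

$$
\beta_n(x_n-Tx_n)\le\beta_n\big(\gamma P\overline u_n+D_n^{-1}\xi_n'\big)+\eta_nD_n^{-1}\big(u_{n+1}-(1-\beta_n)u_n\big).
$$

Together, the last two inequalities give

$$
b_{n+1}-\eta_nD_n^{-1}u_{n+1}\le(1-\beta_n)w_n+\beta_n\big(\gamma P\overline u_n+D_n^{-1}\xi_n'\big),
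$$

which is (8).

Finally, (3) gives $Q^*-Ty_n\le\gamma P\overline f_n$ and $Tx_n-Q^*\le\gamma P\overline X_n$. Inserting these in (5) and (6) gives the inequalities in (9) and (10). The identity in (9) is (2). ∎

### C. Proof for Lemma 3

Write $\chi_k=G_k(O_k)$, where the function $G_k$ is determined by $(x_k,y_k)$ and has $\nu$-mean zero. Both $\underline y_k$ and $\underline x_k+\overline u_k$ lie in $[0,2H]^{\mathcal S}$, so $\|G_k\|\le4H$.

Each table moves by at most $H\alpha_k$ at step $k$. So the first argument of $F$ in $\xi_k$ or $\xi_k'$ moves by at most $3H\alpha_k$, and $\|G_{k+1}-G_k\|\le8H\alpha_k$.

Let $\hat G_k=(I-\Gamma+\mathbf 1\nu^T)^{-1}G_k$. It solves the Poisson equation $\hat G_k-\Gamma\hat G_k=G_k$, and

$$
\|\hat G_k\|\le4H\mathfrak t,\qquad \|\hat G_{k+1}-\hat G_k\|\le8H\mathfrak t\alpha_k .
$$

For $n\ge1$ we have $U_n=\sum_{k<n}\psi_kG_k(O_k)$, where $\psi_k=\mu_k\prod_{k<l<n}(1-\mu_l)$ and $\sum_k\psi_k\le1$. Assumption 2 gives

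$$
\mu_{k+1}(1+\mu_k)\ge\mu_k(1-\theta\mu_k)(1+\mu_k)\ge\mu_k,
$$

so $\psi_k$ is non-decreasing in $k$. Its largest value is $\mu_{n-1}\le2\alpha_n$, and therefore $\sum_k\psi_k^2\le2\alpha_n$.

Now split

$$
G_k(O_k)=\big[\hat G_k(O_{k+1})-\Gamma\hat G_k(O_k)\big]+\big[\hat G_k(O_k)-\hat G_{k+1}(O_{k+1})\big]+\big(\hat G_{k+1}-\hat G_k\big)(O_{k+1}),
$$

and consider the three weighted sums.

- The first terms are martingale differences bounded by $8H\mathfrak t$. By the Azuma–Hoeffding inequality, their weighted sum has $L^p$ norm at most an absolute constant times $H\mathfrak t\sqrt{p\,\alpha_n}$.
- By summation by parts and monotonicity of $\psi_k$, the second sum is at most $8H\mathfrak t\mu_{n-1}\le16H\mathfrak t\alpha_n$ in absolute value.
- Lemma 9, with $\phi_n=\alpha_n$, gives $\sum_k\psi_k\alpha_k\le2\alpha_n$. So the third sum is also at most $16H\mathfrak t\alpha_n$ in absolute value.

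Since $\alpha_n\le\sqrt{\alpha_n}$, the lemma follows. ∎

### D. Proof for Lemma 4

The process $\tilde r_n=r_n-U_n/d(z)$ satisfies $\tilde r_{n+1}\le(1-\mu_n)\tilde r_n+\mu_nI_n$. Taking positive parts and then norms,

$$
\|\tilde r_{n+1}^+\|_p\le(1-\mu_n)\|\tilde r_n^+\|_p+\mu_nL\varepsilon_n .
$$

We have $\varepsilon_0\ge H$ and $\varepsilon_{n+1}\ge(1-\kappa_n)\varepsilon_n$. So Lemma 9 gives $[\tilde r]\le\max\{1,L/(1-\theta)\}$. By Lemma 3, $[r]\le[\tilde r]+1$. ∎

### E. Proof for Lemma 5

A maximum of non-negative numbers is at most their $\ell_p$ norm, and $|\mathcal Z|^{1/p}\le e^\theta\le1/(1-\theta)$. Thus any random table $q$ satisfies

$$
\big\|\max_zq(z)^+\big\|_p\le\frac{1}{1-\theta}\max_z\|q(z)^+\|_p .\tag{12}
$$

The same bound holds for the positive part of each entry of $P\overline q$.

All processes in Lemma 2 are bounded, so their brackets are finite. They start at or below $H$, since $u_0=0$. In (8), for $n<\bar n$,

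$$
0\le\frac{\eta_n-\eta_{n+1}}{\beta_nd(z)}\le\frac{\kappa_n}{\alpha_nd(z)}\le\theta,\qquad \|u_{n+1}(z)^+\|_p\le[u]\varepsilon_{n+1}\le[u]\varepsilon_n .
$$

Applying Lemma 4 to each entry of (7) and (8) now gives

$$
[u]\le2+\frac{[w]}{1-\theta},\qquad [w]\le2+\frac{(\gamma+\theta)[u]}{(1-\theta)^2}.
$$

Hence $(1-\theta)^3[u]\le4+(\gamma+\theta)[u]$. Since $(1-\theta)^3-\gamma-\theta\ge1-\gamma-4\theta=1/(2H)$, we obtain $[u]\le8H$.

In the same way, (9) gives

$$
[e]\le2+\frac{\gamma[f]}{(1-\theta)^2},\qquad [f]\le2+\frac{[e]}{1-\theta},
$$

and so $[e],[f]\le8H$.

Finally, (10) gives $(1-\theta)^2[X]\le2+\gamma[X]+[u]$. Therefore $[X]\le\frac43H(2+8H)\le14H^2$. ∎

### F. Proof for Theorem 1

Since $y_n-Q^*=u_n+X_n$, Lemma 5 gives, for every $z$ and $n\le\bar n$,

$$
\|x_n(z)-Q^*(z)\|_p\le22H^2\varepsilon_n,\qquad \|y_n(z)-Q^*(z)\|_p\le30H^2\varepsilon_n .
$$

By (12), $\|\mathcal E_n\|_p\le60H^2\varepsilon_n$. As $\bar n$ is arbitrary, this proves the first bound. The second follows from $\|\mathcal E_n\|_2\le\|\mathcal E_n\|_p$ with $p=8H\log|\mathcal Z|>2$. ∎

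## Appendix II. Proof for Theorem 2

Under independent sampling, (1) can be written as

$$
X_{n+1}=(I-\alpha_nD)X_n+\alpha_nD\gamma P(v_n-\underline{Q}^*)+\alpha_nM_n,\tag{13}
$$

where $M_n$ is a martingale difference sequence with $\|M_n\|\le2H$. In this appendix, let $U_0=0$ and $U_{n+1}=(I-\alpha_nD)U_n+\alpha_nM_n$. Then $X_n-U_n$ satisfies (13) without its last term, with the same $v_n$.

We will use the following elementary bound. If $0\le\mu_l\le\bar\alpha\le1/2$ and $\Sigma=\sum_l\mu_l$, then

$$
0\le e^{-\Sigma}-\prod_l(1-\mu_l)\le e^{-\Sigma}(1-e^{-\bar\alpha\Sigma})\le\bar\alpha .\tag{14}
$$

For a sequence of tables, write $\langle q\rangle=\max_z\limsup_nq_n(z)^+$.

### A. Proof for Part (a)

The series $\sum_n\alpha_nM_n$ converges almost surely, so $U_n\to0$ by Lemma 10. The bounds on $v_n$ in Lemma 1 do not depend on the target rule.

The lower bound gives $\underline{Q}^*-v_n\le\overline f_n$. By (13) and Lemma 10, $\langle e\rangle\le\gamma\langle f\rangle$. Also $\langle f\rangle\le\langle e\rangle$ by (4). Thus $\langle e\rangle=\langle f\rangle=0$, and $v_n-\underline{Q}^*\ge-o(1)$.

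It follows that, for $n_k\le n<n_{k+1}$,

$$
X_n(z)\ge\Pi\,X_{n_k}(z)-o(1),\qquad \Pi=\prod_{l=n_k}^{n-1}(1-\alpha_ld(z)).
$$

Since $t_n-t_{n_k}\le\tau$, (14) gives $\Pi\ge e^{-\tau d_{\max}}-o(1)$. As $u_n=X_{n_k}-X_n$, we get $\langle u\rangle\le(1-e^{-\tau d_{\max}})\langle X\rangle$.

The upper bound in Lemma 1 gives $v_n-\underline{Q}^*\le\overline X_n+\overline u_n$. By Lemma 10,

$$
\langle X\rangle\le\gamma(2-e^{-\tau d_{\max}})\langle X\rangle,
$$

so $\langle X\rangle=0$. ∎

### B. The MDP for Part (b)

Fix $\gamma\in(1/2,1)$, and let $\rho=(1-\gamma)/4$ and $\bar\gamma=(1+\gamma)/2$. For $\lambda\ge4$, define

$$
\omega=\lambda^{-2},\qquad \delta=\frac{\rho\omega}{100},\qquad \zeta=\frac{(1-\gamma)\delta}{4},\qquad \delta'=\gamma\delta+2\zeta=\delta-2\zeta .
$$

Note that $\omega\le1/16$ and $\delta<10^{-4}$. Choose $\lambda$ so large that

$$
He^{-\lambda/4}\le\zeta,\qquad 2\delta<\gamma-\tfrac12,\qquad (\gamma+\tfrac12)(1-e^{-\lambda/4})e^{-2/\lambda}-2\zeta\ge1.\tag{15}
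$$

Next choose an integer $m\ge2$ with

$$
\gamma(2-2^{1-m})\ge\gamma+\tfrac12,\qquad \bar\gamma^{\,m-1}\le\delta .
$$

Put $\Delta=\omega/m$. Finally, choose $\Lambda>0$ and an integer $N\ge m+2$ with

$$
He^{-\Lambda\Delta}\le\zeta,\qquad He^{-(N-1)}\le\zeta .
$$

The MDP has a sink $\dagger$, a state $\star$, and $N$ modules indexed by $i\in\mathbb Z/N\mathbb Z$. The sink has one action, which costs $0$ and returns to the sink. Module $i$ consists of a *relay* with one action $R_i$, and *stages* $(i,0),\dots,(i,m)$. Stage $(i,\ell)$ has a free action $A_{i,\ell}$ and a paid action $B_{i,\ell}$ of cost $g_\ell$, where

$$
g_0=10\delta,\qquad g_1=2\delta,\qquad g_\ell=1-2^{1-\ell}\quad(\ell\ge2).
$$

The table gives the transitions and assigns a rate $\lambda_z$ to each pair.

| Pair $z$ | Cost | Next state | Rate $\lambda_z$ |
|---|---|---|---|
| $R_i$ | $0$ | $(i-1,m)$ | $\lambda$ |
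| $A_{i,0}$ | $0$ | relay $i$ with probability $\rho(1-e^{-(1-\omega)})$, otherwise $\dagger$ | $\Lambda$ |
| $B_{i,0}$ | $g_0$ | relay $i$ with probability $\rho$, otherwise $\dagger$ | $1$ |
| $A_{i,\ell}$, $\ell\ge1$ | $0$ | $(i,\ell-1)$ | $\Lambda$ |
| $B_{i,\ell}$, $\ell\ge1$ | $g_\ell$ | $(i-1,m)$ | $\lambda$ |
| $A_\star$ | $0$ | a uniformly chosen relay | $1$ |
| $B_\star$ | $1/(4N)$ | $\dagger$ | $1$ |

Let $\tau_0=1+\sum_z\lambda_z$, where the sum is over the pairs in the table. For $\tau\ge\tau_0$, put $d(z)=\lambda_z/\tau$ and give the remaining probability to the sink.

Every state has a free action, so $\underline{Q}^*=0$ and $Q^*=c$. We call $R_i,B_{i,1},\dots,B_{i,m}$ the *memory* of module $i$.

Set $X_0=1$ on $A_\star$ and on the memory of module $0$, and $X_0=0$ elsewhere. This is admissible because $H>2$. By (1), $0\le X_n\le H$ for all $n$, and $X_n$ remains zero at the sink and at $B_\star$.

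### C. Reduction to Deterministic Inequalities

We measure time in periods. For $s\ge0$, let $n(s)=\min\{n:t_n\ge\tau s\}$, and put

$$
X(z,s)=X_{n(s)}(z),\qquad Y(z,s)=X(z,\lfloor s\rfloor).
$$

The *output* of a state at time $s$ is $c(z)+Y(z,s)$, where $z$ is the action that minimizes $c+X(\cdot,s)$ at that state. At $s=t_n/\tau$, the outputs are exactly $v_n$. A relay outputs $Y(R_i)$. Dropping the module index, stage $\ell$ outputs

$$
\begin{cases}
Y(A_\ell)&\text{if }X(A_\ell)<g_\ell+X(B_\ell),\\
g_\ell+Y(B_\ell)&\text{if }X(A_\ell)>g_\ell+X(B_\ell).
\end{cases}
$$

The *input* of a pair is $\gamma$ times the expected output of its next state. Inputs and outputs lie in $[0,H]$. Let $\zeta_0=\min\{\zeta,1/(4N)\}$.

**Lemma 6.** *Suppose that $\bar\alpha=\sup_n\alpha_n\le\zeta_0/(4H)$ and that $\|U_n\|\le\zeta_0/4$ for $n\le n(s)$. Let $0\le s'\le s$ and $L\in[0,H]$. If the input of $z$ is at most $L$ on $[s',s)$, then*

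$$
X(z,s)\le L+(X(z,s')-L)e^{-\lambda_z(s-s')}+\zeta_0 .\tag{16}
$$

*If the input is at least $L$ on $[s',s)$, then*

$$
X(z,s)\ge L+(X(z,s')-L)e^{-\lambda_z(s-s')}-\zeta_0 .\tag{17}
$$

*Proof.* The steps $n(s')\le n<n(s)$ are those with $t_n/\tau\in[s',s)$. Iterate the recursion for $X_n-U_n$ over these steps. This gives the claims with $\prod_n(1-\alpha_nd(z))$ in place of the exponential, and with error at most $\zeta_0/2$.

The sum of $\alpha_nd(z)$ over these steps is within $\bar\alpha$ of $\lambda_z(s-s')$. By (14), the product is therefore within $2\bar\alpha$ of the exponential. This adds an error of at most $2H\bar\alpha\le\zeta_0/2$. ∎

In the next subsection we assume (16) and (17). By the choice of parameters, they have two consequences.

**(S1)** If all possible next states of $z$ output at most $\delta$ on $[s',s)$, then $X(z,s)\le\delta'$, provided that $s-s'$ is at least $\Delta$, $1/4$ or $N-1$ for rate $\Lambda$, $\lambda$ or $1$, respectively.

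**(S2)** If $z$ has rate $\Lambda$ and input at least $L$ on $[s-\Delta,s)$, then $X(z,s)\ge L-\delta$.

Also, the inputs of both stage-$0$ actions never exceed $\rho H=1/4$. By (16), stage $0$ always outputs at most $g_0+1/4+\zeta\le1/3$.

### D. Behavior of One Module

At an integer time, we call a module

- *charged* if $X\ge1$ on its memory and $X\le\delta'$ on its other pairs;
- *spent* if $X\le\delta'$ on all its pairs outside stage $0$.

The first lemma shows that a charged module passes its error to the next one. Stage $0$ acts as a timer, and the other stages amplify its signal.

**Lemma 7.** *Suppose that module $i$ is charged at time $k$, and that stage $(i-1,m)$ outputs at most $\delta$ on $[k,k+1)$. Then, at time $k+1$, module $i$ is spent and $X\ge1$ on the memory of module $i+1$.*

*Proof.* Shift time so that $k=0$, and drop the index $i$. On the memory, $Y\ge1$ throughout $[0,1)$, while (S1) gives $X\le\delta'$ on $[1/4,1]$.

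*The timer.* The relay has a constant output $r\in[1,H]$ on $[0,1)$, so both stage-$0$ actions have constant inputs. By (16) and (17), for $s\in[\Delta,1]$,

$$
\big|X(A_0,s)-\gamma\rho r(1-e^{-(1-\omega)})\big|\le\delta,\qquad \big|X(B_0,s)-\gamma\rho r(1-e^{-s})\big|\le\delta .
$$

For $s\in[\Delta,1-2\omega]$, this gives

$$
X(A_0,s)-X(B_0,s)\ge\gamma\rho\omega/e-2\delta>16\delta>g_0,
$$

so stage $0$ outputs at least $g_0$. For $s\in[1-\omega,1)$, the same difference is at most $2\delta<g_0$, so stage $0$ outputs $Y(A_0)\le\delta$.

*Amplification.* We claim that each stage $\ell\ge1$ outputs at least $2-2^{1-\ell}$ on $[1/4+(\ell-1)\Delta,\,1-2\omega]$.

For $\ell=1$, (S2) gives

$$
X(A_1)\ge\gamma g_0-\delta>4\delta>g_1+X(B_1)
$$

on this interval. So the output is $g_1+Y(B_1)\ge1$.

For $\ell\ge2$, the previous stage outputs at least $2g_\ell$ on its interval, and $g_\ell\ge1/2$. By (S2) and (15),

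$$
X(A_\ell)\ge2\gamma g_\ell-\delta\ge g_\ell+(\gamma-\tfrac12)-\delta>g_\ell+X(B_\ell).
$$

So the output is $g_\ell+Y(B_\ell)\ge g_\ell+1$, which proves the claim.

*Transfer.* By the claim and the choice of $m$, each memory pair of module $i+1$ has input at least $\gamma+1/2$ on $[1/2,1-2\omega)$. This interval has length at least $1/4$. Apply (17) on it, and then apply (17) with $L=0$ on $[1-2\omega,1)$. At time $1$, each such pair has

$$
X\ge(\gamma+\tfrac12)(1-e^{-\lambda/4})e^{-2\lambda\omega}-2\zeta\ge1,
$$

by (15).

*Switching off.* Suppose that stage $\ell-1$ outputs at most $\delta$ on $[1-\omega+(\ell-1)\Delta,1)$, as we have shown for $\ell=1$. By (S1), $X(A_\ell)\le\delta'<g_\ell$ on $[1-\omega+\ell\Delta,1]$. So stage $\ell$ outputs $Y(A_\ell)\le\delta$ on $[1-\omega+\ell\Delta,1)$.

Since $m\Delta=\omega$, induction gives $X(A_\ell,1)\le\delta'$ for $1\le\ell\le m$. Together with the bound on the memory, this shows that the module is spent. ∎

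The second lemma shows that a spent module does not disturb its successor, and that it recovers in time for its next turn.

**Lemma 8.** *Let $J\ge1$ be an integer. Suppose that a module is spent at time $k$, and that $X\le\delta'$ on its memory at times $k,k+1,\dots,k+J-1$. Then its stage $m$ outputs at most $\delta$ on $[k,k+J)$. If $J=N-1$, then $X\le\delta'$ on all its non-memory pairs at time $k+J$.*

*Proof.* On $[k,k+J)$ we have $Y\le\delta'$ on the memory. Let $L_\ell=\max\{\delta,\bar\gamma^{\,\ell-1}/3\}$. We show that each stage $\ell\ge1$ outputs at most $L_\ell$ on this interval.

Stage $0$ outputs at most $1/3$, so (16) gives

$$
X(A_1)\le\max\{\delta',\gamma/3\}+\zeta\le1/3
$$

on $[k,k+J]$. Also $g_1+Y(B_1)\le3\delta$. Thus both possible outputs of stage $1$ are at most $L_1=1/3$.

For $\ell\ge2$, induction and (16) give

$$
X(A_\ell)\le\max\{\delta',\gamma L_{\ell-1}\}+\zeta\le\max\{\delta,\bar\gamma L_{\ell-1}\}=L_\ell<g_\ell
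$$

on $[k,k+J]$. So stage $\ell$ outputs $Y(A_\ell)\le L_\ell$. Since $L_m=\delta$, the first claim follows.

Now let $J=N-1$. The relay outputs at most $\delta$ on $[k,k+J)$. By (S1), $X(B_0,k+J)\le\delta'$, and $X(A_0)\le\delta'$ on $[k+1,k+J]$.

Suppose that $\ell<m$ and $X(A_\ell)\le\delta'$ on $[k+\ell+1,k+J]$. Then stage $\ell$ selects its free action and outputs at most $\delta'$ on $[k+\ell+1,k+J)$. By (S1), $X(A_{\ell+1})\le\delta'$ on $[k+\ell+2,k+J]$. Since $J\ge m+1$, the second claim follows by induction. ∎

### E. Proof for Part (b)

First assume (16) and (17). For modules $1,\dots,N-1$, extend $X$ by zero to negative times. The upper bound (16) remains valid for their non-memory pairs. Lemma 8 uses only this bound, so it applies to the extension.

We prove the following statement by induction on $k\ge0$, with $i=k\bmod N$.

> Module $i$ is charged at time $k$. For $1\le J\le N-1$, module $i-J$ is spent at time $k-J+1$, and $X\le\delta'$ on its memory at all integer times in $[k-J+1,k]$.

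It holds for $k=0$ by the choice of $X_0$. Suppose that it holds for $k$. By Lemma 8, stage $m$ of every module other than $i$ outputs at most $\delta$ on $[k,k+1)$. At time $k+1$ we then have the following.

- Module $i$ is spent, by Lemma 7.
- Module $i+1$ is charged, by Lemma 7 and by Lemma 8 with $J=N-1$.
- Every other module has a predecessor different from $i$, so (S1) gives $X\le\delta'$ on its memory.

This is the statement for $k+1$.

Consequently, at every time some relay has $Y\ge1$. This gives $\|y_n-Q^*\|\ge1$. It also shows that the input of $A_\star$ is always at least $\gamma/N$. By (17),

$$
x_n(A_\star)\ge\frac{\gamma}{N}-\zeta_0>\frac1{4N}=x_n(B_\star).
$$

So $\pi_n$ selects the suboptimal action $B_\star$, and $\mathcal B_n$ holds. To reach this conclusion at step $n$, we used the hypothesis of Lemma 6 only for $U_0,\dots,U_n$.

It remains to bound the probability that this hypothesis fails. We may assume $\bar\alpha\le\zeta_0/(4H)$, since otherwise both claimed bounds are vacuous for large $C_1$.

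Let $W_n=\sum_{k<n}\alpha_kM_k$. Then

$$
U_{n+1}-W_{n+1}=(I-\alpha_nD)(U_n-W_n)-\alpha_nDW_n,
$$

so $\sup_n\|U_n\|\le2\sup_n\|W_n\|$. By Doob's inequality,

$$
\mathbb P\Big(\sup_n\|U_n\|>\frac{\zeta_0}{4}\Big)\le\frac{256|\mathcal Z|H^2}{\zeta_0^2}\sum_n\alpha_n^2 .
$$

For a constant step size, $U_n(z)$ is a weighted sum of the $M_k(z)$ whose squared weights add up to at most $\alpha/d(z)$. The Azuma–Hoeffding inequality and a union bound give

$$
\mathbb P\Big(\max_{n\le\bar n}\|U_n\|>\frac{\zeta_0}{4}\Big)\le2|\mathcal Z|\,\bar n\exp\Big(-\frac{\zeta_0^2d_{\min}}{128H^2\alpha}\Big).
$$

Both claims follow for large enough $C_1$. ∎

## Appendix III. Proof for Theorem 3

Take $D_n=\operatorname{diag}(d_n)$. By Assumption 3, almost surely $D_n^{-1}$ exists and is bounded for large $n$. Lemma 2 applies from then on.

Let $\hat P_n$ be the empirical transition matrix of the buffer. Every pair is tried infinitely often, so $\hat P_n\to P$ almost surely by the strong law of large numbers. Conditioning on everything that precedes the draw of $O_n$ gives

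$$
\xi_n=M_n+\gamma D_n(\hat P_n-P)\underline y_n,\qquad \xi_n'=M_n'+\gamma D_n(\hat P_n-P)(\underline x_n+\overline u_n),
$$

where $M_n$ and $M_n'$ are bounded martingale differences. The terms containing $\hat P_n-P$ tend to zero.

The series

$$
\sum_n\alpha_nM_n(z),\qquad \sum_n\alpha_nM_n'(z),\qquad \sum_{n:\,d_n(z)>0}\frac{\beta_nM_n'(z)}{d_n(z)}
$$

converge almost surely, because their conditional variances have almost surely finite sums.

Next, $|d_{n+1}(z)-d_n(z)|\le1/(n+2)$ and $|\eta_{n+1}-\eta_n|=\mathcal O(\eta_n/n)$. Since $\|u_{n+1}\|\le H$, the last term of (8) is almost surely

$$
\mathcal O(\eta_n/n)=\beta_n\,\mathcal O\big(1/(n\alpha_n)\big)=o(\beta_n).
$$

We can now apply Lemma 10 to each entry of (7)–(10). With $\langle\cdot\rangle$ as in Appendix II, this gives

$$
\langle u\rangle\le\langle w\rangle\le\gamma\langle u\rangle,\qquad \langle e\rangle\le\gamma\langle f\rangle\le\gamma\langle e\rangle,\qquad \langle X\rangle\le\gamma\big(\langle X\rangle+\langle u\rangle\big).
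$$

The processes $u$, $e$ and $X$ are bounded, so $\langle u\rangle=\langle e\rangle=\langle X\rangle=0$. Thus $x_n\to Q^*$, and then $y_n\to Q^*$ by (2). Since there are finitely many actions, $\pi_n$ eventually selects only minimizers of $Q^*$. ∎

## Appendix IV. Auxiliary Lemmas

**Lemma 9.** *Let $\mu_n\in(0,1]$ satisfy $\kappa_n\le\theta\mu_n$, and let $\phi_n>0$ satisfy $\phi_{n+1}\ge(1-\kappa_n)\phi_n$. Suppose that $L\ge0$ and $r_{n+1}\le(1-\mu_n)r_n+\mu_nL\phi_n$ for $n<\bar n$. Then $r_n\le L'\phi_n$ for $n\le\bar n$, where $L'=\max\{r_0/\phi_0,\,L/(1-\theta)\}$.*

*Proof.* The claim holds for $n=0$. If it holds for some $n<\bar n$, then

$$
r_{n+1}\le(1-\theta\mu_n)L'\phi_n\le(1-\kappa_n)L'\phi_n\le L'\phi_{n+1}.\qquad∎
$$

**Lemma 10.** *Let $\mu_n\in[0,1]$ with $\sum_n\mu_n=\infty$, and suppose that $\sum_n\sigma_n$ converges. If $r_{n+1}\le(1-\mu_n)r_n+\mu_nI_n+\sigma_n$ for all large $n$, then $\limsup_nr_n\le\limsup_nI_n$.*

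*Proof.* Let $\tilde r_n=r_n+\sum_{k\ge n}\sigma_k$. Then

$$
\tilde r_{n+1}\le(1-\mu_n)\tilde r_n+\mu_n\Big(I_n+\sum_{k\ge n}\sigma_k\Big).
$$

For any $L>\limsup_nI_n$, we eventually have $(\tilde r_{n+1}-L)^+\le(1-\mu_n)(\tilde r_n-L)^+$. Hence $\limsup_n\tilde r_n\le L$. The claim follows because $\tilde r_n-r_n\to0$. ∎
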